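# Counting forecasts (A short proof of the hierarchy of predictive scientists)

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this article, we give a short proof of Costa's theorem that predictive scientists form a strict hierarchy above $EX$ and $BC$, indexed by the ordinals below $\omega^\omega$. The separating function is a sequence of coin tosses, read slowly. A scientist with too little information has too few possible forecasts to match it, so neither Kolmogorov complexity nor a decoding procedure is needed. We also construct the transfinite chain of timescales in full, which requires settling an ambiguity in its original definition, and we determine exactly when one timescale is stronger than another.

*Keywords:* Advice, counting arguments, inductive inference, predictive scientists, timescales.

## 1 Introduction

### 1.1 Motivation

In [5], Costa extends Gold's model of learning [6] to phenomena that need not be computable. A *predictive scientist* working at timescale $f$ receives $f(t)$ observations and $f(t)$ bits of advice, and must write a programme that reproduces the first $t$ observations. The main theorem of [5] says that slower timescales give strictly weaker scientists.

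Consider the following experiment. A coin lies on a table, and at each instant we record the face it shows. The coin is tossed again whenever a clock $g$ advances. A scientist who is told the first $g(t)$ tosses can reproduce the record up to time $t$. A scientist at timescale $f$ reads only $2f(t)$ bits in all, and so has at most $4^{f(t)}$ possible forecasts, against about $2^{g(t)}$ equally likely records. If $f\in o(g)$, the second scientist fails with probability one, even with advice chosen after all the tosses are known. Since there are only countably many scientists and timescales, one record defeats them all. This is our proof of the separation.

The proof in [5, Proposition 6.1] starts instead from a sequence assumed to be incompressible, encodes its padded prefixes as integers, and turns a successful scientist into a decompression procedure. Balcázar, Gavaldà and Siegelmann [1] had used Kolmogorov complexity to obtain a hierarchy of neural networks. In that setting, Cabessa and Strozecki [3] later separated advice classes of languages by direct diagonalization.

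Counting descriptions is a classical method (see Shannon [7]), and it is also the reason why incompressible sequences exist. A sequence slowed down by the logarithm already occurs in [5, Proposition 4.6], as an example of an identifiable function. Our contribution is to observe that functions of this kind also separate the levels. Since they take only the values 0 and 1, observations can be counted together with advice, and the count applies directly to the scientist.

### 1.2 Notation

We write $\phi_e$ for the partial computable function with code $e$, and $\mathcal R$ for the set of total computable functions of type $\mathbb N\to\mathbb N$. The sequence $\psi(0),\dots,\psi(t-1)$ is denoted by $\psi[t]$. An equation $\phi_e[t]=\psi[t]$ includes the assertion that $\phi_e$ is defined below $t$.

The $m$-fold iterate of $h$ is $h^{(m)}$. We put $\log 0=0$ and $\log t=\lceil\log_2t\rceil$ for $t\ge1$. Inequalities between functions are pointwise.

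Scientists are partial computable maps, as the hierarchy in [5] requires. (With arbitrary maps, even $EX$ and $BC$ would coincide.)

### 1.3 Claims

The definitions are recalled in Sections 2–4. The first claim contains Proposition 6.1 of [5].

**PROPOSITION 1.1 (Separation)**
*For every timescale $g$ there is a function $\psi:\mathbb N\to\{0,1\}$ such that $\{\psi\}\in PRED_g$, while $\{\psi\}\notin PRED_f$ for every timescale $f$ with $g-2f$ unbounded above. In particular, if $\mathcal F\prec\mathcal G$ are classes of timescales, then $PRED_{\mathcal G}\not\subseteq PRED_{\mathcal F}$.*

The second claim is the main theorem of [5] (Propositions 1.1 and 6.2 there), together with its companion on $\mathcal R$ (Proposition 1.2 there).

**PROPOSITION 1.2 (The hierarchy, Costa [5])**
*For all ordinals $\alpha<\alpha'<\omega^\omega$,*
$$EX\subsetneq BC\subsetneq PRED_{\alpha'}\subsetneq PRED_\alpha .$$
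*Every level $PRED_\alpha$ contains $\mathcal R$, and $PRED_0$ contains every set of total functions.*

The text of [5] offers two ways of continuing its chain of timescales past a limit ordinal. We follow the one that uses named functions such as $\log^*\circ\log^*$. No strength is lost by this choice: Section 3.2 shows that the other makes all levels from $\omega$ onwards equal.

Sections 2 and 3 prove the background that [5] cites or sketches. Section 4 introduces predictive scientists, and Section 5 proves both claims. The proof of Proposition 1.1 can be read directly after Definitions 3.1 and 4.1. Section 6 compares the old and new arguments.

## 2 Classical scientists

**DEFINITION 2.1 (Identification, Gold [6], Bārzdiņš [2])**
A scientist $\mathcal M$ *$BC$-identifies* $\psi\in\mathcal R$ if $\mathcal M(\psi[t])$ is a code of $\psi$ for all large $t$. It *$EX$-identifies* $\psi$ if, in addition, this code is eventually constant. The classes $BC$ and $EX$ consist of the sets $S\subseteq\mathcal R$ whose members are all identified, in the respective sense, by a single scientist.

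The next result and its method of proof are classical. We use Kleene's recursion theorem: for every partial computable $\theta$ there is an $e$ such that $\phi_e=\theta(e,\cdot)$.

**PROPOSITION 2.2 (Bārzdiņš [2], Case and Smith [4])**
$EX\subsetneq BC$.

PROOF. The inclusion holds by definition. Let $S$ consist of the $\psi\in\mathcal R$ that agree with $\phi_{\psi(0)}$ at all but finitely many arguments. Patching programme $\psi(0)$ with the table $\psi[t]$ shows that $S\in BC$.

Suppose that $\mathcal M$ $EX$-identifies $S$. By the recursion theorem, some programme $e$ enumerates its graph in the following stages. A stage begins with a finite sequence $\sigma$, the graph so far, and a number $c$. Initially $\sigma=\langle e\rangle$ and $c=0$.

Leave the argument $|\sigma|$ blank and assign 0 to the later arguments, one at a time. Meanwhile, search by dovetailing for $b\in\{0,1\}$ and $k\in\mathbb N$ such that $\mathcal M(\sigma b0^k)$ halts with a value $c'\ne c$. When they are found, fill the blank with $b$ and add zeros, if necessary, until the graph extends $\sigma b0^k$. Begin the next stage with this graph and $c'$.

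If a stage never ended, both $\sigma00^\omega$ and $\sigma10^\omega$ would belong to $S$. On them $\mathcal M$ would converge to two different codes, one of which is not $c$, so the search would succeed after all. Hence every stage ends. Then $\phi_e\in S$, and $\mathcal M$ changes its output infinitely often on $\phi_e$, a contradiction. ■

## 3 Timescales

### 3.1 The chain of timescales

**DEFINITION 3.1 (Timescales and their order, Costa [5])**
A *timescale* is a computable non-decreasing surjection $\pi:\mathbb N\to\mathbb N$. The set of timescales in $O(h)$ is denoted by $O_s(h)$. For classes of timescales, $\mathcal F\prec\mathcal G$ means that $\mathcal F\subseteq o(g)$ for some $g\in\mathcal G$.

A timescale starts at 0, grows by steps of 0 or 1, and tends to infinity. In particular $\pi(t)\le t$, so the requirement of at most linear growth in [5] is automatic. There are countably many timescales, and they are closed under composition.

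**DEFINITION 3.2 (Representatives)**
Put $h^*(t)=\min\{j:h^{(j)}(t)\le1\}$. Let $L_0=\log$ and $L_{k+1}=L_k^*$. Each $\alpha<\omega^\omega$ has a unique expression $\omega^{k_1}+\dots+\omega^{k_r}$ with $k_1\ge\dots\ge k_r$, and we set
$$\ell_\alpha=L_{k_r}\circ\dots\circ L_{k_1}.$$

Thus $\ell_0$ is the identity and $\ell_{\alpha+1}=\log\circ\,\ell_\alpha$. The functions named in [5] are $\ell_k=\log^{(k)}$, $\ell_\omega=\log^*$, $\ell_{\omega\cdot2}=\log^*\circ\log^*$ and $\ell_{\omega^2}=\log^{**}$.

**PROPOSITION 3.3**
*Each $\ell_\alpha$ is a timescale, and $\ell_{\alpha'}\in O(\ell_\alpha)$ whenever $\alpha<\alpha'<\omega^\omega$.*

PROOF. Let $h$ be a timescale with $h(1)=0$ and $h(2)=1$, such as $\log$. Then $1\le h(t)<t$ for $t\ge2$, so $h^*$ is total and computable. It is non-decreasing because every $h^{(j)}$ is. It vanishes at 0 and 1, and
$$h^*(t)=1+h^*(h(t))\qquad(t\ge2).$$
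This gives $h^*(2)=1$. It also gives surjectivity, since every $u\ge1$ equals $h(t)$ for some $t\ge2$. So $h^*$ is a timescale of the same kind as $h$.

As $h^*(u)<u$ for $u\ge1$, the recurrence yields $h^*\le h$. Iterating it yields $h^*\le m+h^*\circ h^{(m)}\le m+h^{(m)}$. Hence all the $L_k$ and $\ell_\alpha$ are timescales, and for all $k$ and $m$,
$$L_{k+1}\le L_k,\qquad L_{k+1}\le m+L_k^{(m)}.$$

Now let $\alpha<\alpha'$, and let $\delta$ be the sum of the longest common initial run of their terms. The next term of $\alpha'$ is some $\omega^k$, so $\ell_{\alpha'}\le L_k\circ\ell_\delta$. The remaining terms of $\alpha$, say $m$ of them, have exponents below $k$. If $m=0$, then $\ell_{\alpha'}\le\ell_\delta=\ell_\alpha$. Otherwise $k\ge1$ and
$$\ell_{\alpha'}\le m+L_{k-1}^{(m)}\circ\ell_\delta\le m+\ell_\alpha .\qquad■$$

**DEFINITION 3.4 (The ordinal chain)**
Let $\alpha<\omega^\omega$. If $\alpha$ is zero or a successor, put $\mathcal L_\alpha=O_s(\ell_\alpha)$. If $\alpha$ is a limit, put $\mathcal L_\alpha=\bigcap_{\delta<\alpha}\mathcal L_\delta$. (In [5] the levels are written $\log^{(\alpha)}$.)

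**PROPOSITION 3.5**
*The classes $\mathcal L_\alpha$ decrease with $\alpha$, and $\mathcal L_{\alpha+1}\prec\mathcal L_\alpha$.*

PROOF. By Proposition 3.3, $\mathcal L_\alpha$ is the intersection of the classes $O_s(\ell_\delta)$ over all $\delta\le\alpha$ that are zero or successors. It therefore decreases with $\alpha$ and contains $\ell_\alpha$. Finally, $\mathcal L_{\alpha+1}=O_s(\log\circ\,\ell_\alpha)\subseteq o(\ell_\alpha)$. ■

### 3.2 A note on the successor clause

This subsection explains our reading of [5] and is not used in the proof of the claims.

Definition 3.4 of [5] forms a successor level as the union of the classes $O_s(\log\circ\,h)$ over *all* $h$ in the preceding level. Later in that section, level $\omega\cdot2+k$ is generated instead by the single function $\log^{(k)}\circ\log^*\circ\log^*$, as it is here. Our chain agrees with the first prescription up to and including $\omega$. Beyond $\omega$, that prescription produces nothing new.

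**PROPOSITION 3.6**
*$\bigcup_{h\in\mathcal L_\omega}O_s(\log\circ\,h)=\mathcal L_\omega$. Hence the first prescription gives $\mathcal L_\omega$ at every level $\alpha\ge\omega$.*

PROOF. The union is contained in $\mathcal L_\omega$ because $\log\circ\,h\le h$.

Conversely, let $f\in\mathcal L_\omega$ and $F=2^f$. For each $k$ we have $f\in O(\log^{(k+2)})\subseteq o(\log^{(k+1)})$, so $F\in o(\log^{(k)})$. In particular, $F(t)\le t/2$ from some $t_0\ge1$ onwards. Define
$$H(t)=\max_{j\ge0}\,\bigl(F(t+j)-j\bigr).$$
The maximum exists because the terms tend to $-\infty$. For $t\ge t_0$, the terms with $j\ge t$ are at most 0, so the maximum is attained at some $j<t$. Thus $H$ is computable, and $F(t)\le H(t)\le F(2t)$ for $t\ge t_0$.

Comparing terms gives $H(t)\le H(t+1)\le H(t)+1$, so $h=H-H(0)$ is a timescale. It lies in $\mathcal L_\omega$ because $\log^{(k)}(2t)\in O(\log^{(k)}(t))$ for each $k$. Moreover, $f\le\log\circ\,H\in O(\log\circ\,h)$. This proves the equality, and the last assertion follows by transfinite induction. ■

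## 4 Predictive scientists

**DEFINITION 4.1 (Prediction, Costa [5])**
A scientist $\mathcal M$ *identifies* $\psi:\mathbb N\to\mathbb N$ *at timescale* $\pi$ *with advice* $\beta:\mathbb N\to\{0,1\}$ if, for all large $t$,
$$\phi_{\mathcal M(\psi[\pi(t)],\,\beta[\pi(t)])}[t]=\psi[t].\tag{1}$$
We call the left-hand side the *forecast* for time $t$. A set $S$ belongs to $PRED_\pi$ if one scientist, with one advice, identifies all its members at timescale $\pi$. We put $PRED_{\mathcal F}=\bigcup_{\pi\in\mathcal F}PRED_\pi$ and $PRED_\alpha=PRED_{\mathcal L_\alpha}$.

Equation (1) is the condition displayed and used in [5]. The wording of Definition 4.3 there asks for agreement at the argument $t$ as well. Our proofs of the separation and of the strict inclusions hold under either convention.

**PROPOSITION 4.2 (Costa [5], using Gold's enumeration method [6])**
*(a) $\mathcal R\in PRED_\pi$ for every timescale $\pi$. (b) Every set of total functions belongs to $PRED_0$.*

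PROOF. (a) Let $\beta(e)=1$ exactly when $\phi_e$ is total. Given $\psi[n]$ and $\beta[n]$, output the least $e<n$ with $\beta(e)=1$ and $\phi_e[n]=\psi[n]$, or 0 if there is none. The search halts, since only total programmes need to be run. If $\psi\in\mathcal R$, the output is the least code of $\psi$ for all large $n$. As $\pi(t)\to\infty$, (1) holds for all large $t$.

(b) Use the identity timescale and output a programme for the table $\psi[t]$. ■

## 5 The hierarchy does not collapse

### 5.1 Proof of the claims

PROOF OF PROPOSITION 1.1. Let $x_1,x_2,\dots$ be independent fair bits, let $x_0=0$, and put
$$\psi(i)=x_{g(i)}.$$
Take $x_1x_2\dots$ as advice. Given $x_1\dots x_{g(t)}$, a scientist can write the programme that, on input $i$, computes $g(i)$ and looks up $x_{g(i)}$. This programme is correct for all $i\le t$. Hence $\{\psi\}\in PRED_g$ for every outcome of the tosses.

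Now fix a scientist $\mathcal M$, a timescale $f$ with $g-2f$ unbounded above, and $p\ge1$. For $t\ge p$, let $A_t$ be the event
$$\psi[t]=\phi_{\mathcal M(u,v)}[t]\quad\text{for some }u,v\in\{0,1\}^{f(t)}.$$
There are $4^{f(t)}$ pairs $(u,v)$. The word $\psi[t]$ shows $g(t-1)\ge g(t)-1$ independent tosses at fixed positions, so it equals any given word with probability at most $2^{1-g(t)}$. Therefore
$$\Pr\Bigl(\bigcap_{t\ge p}A_t\Bigr)\le\inf_{t\ge p}2^{\,2f(t)+1-g(t)}=0.$$

There are countably many triples $(\mathcal M,f,p)$, so almost every outcome avoids all these null events. Choose such an outcome. If $\mathcal M$ identified its $\psi$ at timescale $f$, with any advice at all, then (1) would place the outcome in $\bigcap_{t\ge p}A_t$ for some $p$. Hence $\{\psi\}\notin PRED_f$.

For the last assertion, take $g\in\mathcal G$ with $\mathcal F\subseteq o(g)$. Then $g-2f\to\infty$ for every $f\in\mathcal F$. ■

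PROOF OF PROPOSITION 1.2. Propositions 3.5 and 1.1 give
$$PRED_{\alpha'}\subseteq PRED_{\alpha+1}\subsetneq PRED_\alpha .$$
Every set in $BC$ is a subset of $\mathcal R$, so Proposition 4.2(a) gives
$$BC\subseteq PRED_{\alpha'+1}\subsetneq PRED_{\alpha'}.$$
The remaining assertions are Propositions 2.2 and 4.2. ■

### 5.2 A note on the exact threshold

The hierarchy is now proved. The count becomes exact if forecasts are fed back to the scientist as data, a device used for another purpose in [5, Propositions 5.5 and 5.6].

**PROPOSITION 5.1 (Comparison of two timescales)**
*Let $f$ and $g$ be timescales other than the identity. Then $PRED_g\subseteq PRED_f$ if and only if $g-f$ is bounded above.*

PROOF. Since timescales grow by steps of at most 1, we have $f(t)<t$ and $g(t)<t$ for all $t$ from some $p_0\ge1$ onwards.

Suppose that $g-f$ is unbounded above. Take the random $\psi$ of Section 5.1, and fix $\mathcal M$ and $p\ge p_0$. If (1) holds at timescale $f$ with advice $\gamma$ for all $t\ge p$, then induction on $t$ shows that $\psi[p]$ and $\gamma[f(t)]$ determine $\psi[t]$. This leaves at most $2^{p+f(t)}$ possibilities for $\psi[t]$. Success from $p$ onwards, with some advice, thus has probability at most $\inf_{t\ge p}2^{p+f(t)+1-g(t)}=0$. Taking the union over $\mathcal M$ and $p$, we obtain $\{\psi\}\in PRED_g\setminus PRED_f$ almost surely.

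Suppose instead that $g\le f+c$ with $c\in\mathbb N$, and let $\mathcal M$ and $\beta$ witness $S\in PRED_g$. Build $\beta[c]$ into a new scientist and give it the rest of $\beta$ as advice. From inputs of length $n$ it knows $\sigma_n=\psi[n]$ and $\beta[n+c]$. It outputs the programme that, on input $i$, computes
$$\sigma_s=\phi_{\mathcal M(\sigma_{s-1}[g(s)],\,\beta[g(s)])}[s]\qquad(n<s\le i+1)$$
and returns entry $i$ of $\sigma_{\max(n,i+1)}$. The programme diverges if a required prefix is unavailable.

Let $\psi\in S$, and let the forecasts of $\mathcal M$ be correct from $p\ge p_0$ onwards. If $n=f(t)\ge p$ and $n<s\le t$, then $g(s)\le s-1$ and $g(s)\le g(t)\le n+c$. So the prefixes are available, and $\sigma_s=\psi[s]$ by induction. The new forecast for time $t$ is correct, whence $S\in PRED_f$. ■

## 6 Conclusions

The original separation needs the Kolmogorov complexity of infinite sequences, the existence of an incompressible sequence, an encoding of its prefixes as integers, and a procedure that decodes them from forecasts. The proof in Section 5.1 replaces these by one count and the fact that a countable union of null sets is null. It gives a binary witness under a weaker hypothesis. Moreover, placing $BC$ strictly below the hierarchy requires neither a simulation of $BC$-scientists nor the theorem that $\mathcal R\notin BC$.

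The strict inclusions depend on the ordinal chain only through Proposition 3.5. They therefore hold for every decreasing family of classes of timescales with $\mathcal L_{\alpha+1}\prec\mathcal L_\alpha$, however it is continued past limit ordinals. The lower bound uses the computability of scientists only to know that there are countably many of them, so it also holds against scientists with access to any one oracle fixed in advance.
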